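# A short proof of the clique-cover regret bound for distributed Thompson sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed Thompson sampling, agents on a graph maximize a common Gaussian process objective and pass their observations to their neighbors. Zerefa, Ren, Ma and Li bound the Bayesian average regret of this method in terms of a clique cover of the graph. We give a short, self-contained proof of their theorem, in their model and with a slightly smaller bound. It rests on Jensen's inequality and on $\det(\mathbf I+B)\ge 1+\operatorname{tr}B$. Their model takes each agent's Gaussian surrogate to be its true posterior. We show separately that this premise is not automatic, and that the theorem is false if it is deleted.

## I. Introduction

Bayesian optimization searches for the maximum of a function whose evaluations are noisy and expensive, usually with a Gaussian process (GP) as a surrogate. Thompson sampling chooses each query by maximizing a random draw from the surrogate. Russo and Van Roy [1] bounded its Bayesian regret using upper confidence bounds, together with the lemma of Srinivas et al. [2] that bounds a sum of sequential posterior variances by the information gain. Takeno et al. [3] shortened this argument, using a second-moment estimate for a normalized Gaussian maximum and the Cauchy–Schwarz inequality.

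When several agents query at once, the lemma of [2] does not apply directly. The usual remedy, due to Desautels et al. [4] and applied to Thompson sampling by Kandasamy et al. [5], is to order the queries of a round artificially and to compare the actual variances with the sequential ones. Zerefa et al. [6] apply this argument to each clique of a communication graph. We know of no other proof of their theorem, although [3] can be substituted for its first half. For a single shared data set, Petriconi et al. [7, Theorem B.1] combine a per-arm estimate and two applications of Cauchy–Schwarz with the trace of the batch covariance matrix. Takeno and Iwazaki [8] make the cost of batching additive in the frequentist setting.

**Our contribution:** Theorem 3.1 recovers the main theorem of [6], with the additive term removed and $2\log(t^2M|\mathcal X|)$ lowered to $2\log|\mathcal X|$. Its proof needs no confidence bound, tail estimate, Cauchy–Schwarz inequality, ordering of the agents, or variance-ratio lemma.

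The ingredients have precedents. We start from the regret identity used in [3]. We bound it by the classical exponential-moment argument for maxima, which O'Donoghue [9] and O'Donoghue and Lattimore [10] use for Bayesian regret. The determinant inequality is applied to batches by Qin et al. [11], as corrected by Oetomo et al. [12]. The step we add is a second application of that inequality, with one query deleted, which gives exactly the batch constant of [6].

Section IV examines the posterior premise of [6] and shows that no proof can dispense with it. The proof of Theorem 3.1 uses neither that section nor the Appendix.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

The objective $f\sim GP(0,k)$ is defined on a set $\mathcal X$ and has maximizer $x^*$. We take $\mathcal X$ finite, since the bound of [6] contains $\log|\mathcal X|$ and says nothing otherwise. The $M$ agents are the vertices of a graph $G=(V,E)$. In round $\tau$, agent $i$ queries $x_{\tau,i}$ and observes $y_{\tau,i}=f(x_{\tau,i})+\epsilon_{\tau,i}$, with independent $\mathcal N(0,\sigma_\epsilon^2)$ noise. Its data set $D_{\tau,i}$ lists the pairs $(x_{s,j},y_{s,j})$ with $s<\tau$ and $j$ equal or adjacent to $i$. Lists of points may contain repetitions.

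### B. Gaussian Process

For data $D$ with kernel matrix $\mathbf K_D$, kernel vector $\mathbf k_D(x)$ and observed values $\mathbf y_D$, put

$$
\begin{aligned}
\mu_D(x)&=\mathbf k_D(x)^\top(\mathbf K_D+\sigma_\epsilon^2\mathbf I)^{-1}\mathbf y_D,\\
k_D(x,x')&=k(x,x')-\mathbf k_D(x)^\top(\mathbf K_D+\sigma_\epsilon^2\mathbf I)^{-1}\mathbf k_D(x').
\end{aligned}\tag{1}
$$

The variance $\sigma_D^2(x)=k_D(x,x)$ depends only on the locations in $D$, and it does not increase when $D$ grows. The model of [6, Section II-B] identifies (1) with each agent's posterior:

$$
f\mid D_{\tau,i}\ \sim\ GP(\mu_{D_{\tau,i}},k_{D_{\tau,i}}).\tag{P}
$$

All three parts of the proof in [6] use (P), and we work in the same model.

### C. Regret

Write $r_{\tau,i}=\mathbb E[f(x^*)-f(x_{\tau,i})]$. The Bayesian average and simple regrets are

$$
R_{AB}(t)=\frac1{tM}\sum_{\tau=1}^t\sum_{i\in V}r_{\tau,i},\qquad R_{SB}(t)=\min_{\tau\le t,\ i\in V}r_{\tau,i}.
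$$

## III. Algorithm: Distributed Thompson Sampling

**Algorithm 1** ([6]). In each round $\tau$, every agent $i$:

1. draws $\hat f_{\tau,i}\sim GP(\mu_{D_{\tau,i}},k_{D_{\tau,i}})$ using fresh randomness;
2. queries a maximizer $x_{\tau,i}$ of $\hat f_{\tau,i}$;
3. sends $(x_{\tau,i},y_{\tau,i})$ to its neighbors, and stores this pair and the pairs it receives.

### A. Theoretical Result

For fixed lists of locations $A$ and $D$, the formula for Gaussian entropy gives

$$
I(f;y_A\mid y_D)=\tfrac12\log\det\big(\mathbf I+\sigma_\epsilon^{-2}[k_D(x,x')]_{x,x'\in A}\big).\tag{2}
$$

When the locations are random, we evaluate (2) at their realized values. As in [6], the maximum information gain is $\Psi_n=\max_{|A|=n}I(f;y_A)$. The batch constant $\xi_m\ge1$ is any number such that, for the past queries $D$,

$$
I(f;y_A\mid y_D)\le\tfrac12\log\xi_m\qquad\text{whenever }|A|<m.\tag{3}
$$

Set $C_2=2/\log(1+\sigma_\epsilon^{-2})$ and $\beta=2\log|\mathcal X|$.

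**Theorem 3.1.** *In the model of Section II, including* (P), *let $k\le1$ and let $V_1,\dots,V_n$ be a partition of $V$ into cliques of $G$. Then for every $t\ge1$,*

$$
R_{AB}(t)\le\frac1M\sum_{\ell=1}^n|V_\ell|\sqrt{\frac{C_2\,\xi_{|V_\ell|}\,\beta\,\Psi_{t|V_\ell|}}{t|V_\ell|}}.
$$

Theorem 3.1 of [6] follows at once. Its bound has $\beta_t=2\log(t^2M|\mathcal X|)\ge\beta$ in place of $\beta$, and it adds $C_1/(t|V_\ell|)$ to each square root, where $C_1=\sqrt2\pi^{3/2}/12$.

*Proof.* We bound the regret of one query by its variance, and then the total variance of one round by its information gain. Fix a clique $S$ of size $m$ and a number $\lambda>0$. Let $\bar D_\tau$ be the data generated by $S$ before round $\tau$, so that $\bar D_\tau\subseteq D_{\tau,i}$ for $i\in S$.

**One query.** Fix $\tau$ and $i\in S$, and write $\hat f,\mu,\sigma$ for $\hat f_{\tau,i},\mu_{D_{\tau,i}},\sigma_{D_{\tau,i}}$. By (P), $f$ and $\hat f$ are independent and identically distributed given $D_{\tau,i}$. Hence $\mathbb Ef(x^*)=\mathbb E\hat f(x_{\tau,i})$ and $\mathbb Ef(x_{\tau,i})=\mathbb E\mu(x_{\tau,i})$. For each fixed $x$, the variable

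$$
Z(x)=\lambda\big(\hat f(x)-\mu(x)\big)-\tfrac12\lambda^2\sigma^2(x)
$$

has $\mathbb Ee^{Z(x)}=1$. Jensen's inequality therefore gives

$$
\lambda r_{\tau,i}-\tfrac12\lambda^2\,\mathbb E\sigma^2(x_{\tau,i})=\mathbb EZ(x_{\tau,i})\le\log\mathbb E\sum_{x\in\mathcal X}e^{Z(x)}=\frac\beta2.\tag{4}
$$

**One round.** Put $a=\sigma_\epsilon^{-2}$ and $s_\tau=\sum_{i\in S}\sigma^2_{\bar D_\tau}(x_{\tau,i})$. The matrix $B=a[k_{\bar D_\tau}(x_{\tau,i},x_{\tau,j})]_{i,j\in S}$ has trace $as_\tau$, and the information gain (2) of the round is $I_\tau=\frac12\log\det(\mathbf I+B)$. Every positive semidefinite matrix satisfies $\det(\mathbf I+B)\ge1+\operatorname{tr}B$, as one sees by expanding the product over its eigenvalues.

Apply this to $B$, and again to $B$ with one agent's row and column deleted. The deletion lowers the trace by at most $a$, since $k\le1$, and (3) applies to the remaining $m-1$ queries. We obtain

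$$
1+as_\tau\le e^{2I_\tau}\qquad\text{and}\qquad 1+as_\tau-a\le\xi_m.
$$

For $0\le z\le1$, the second inequality gives $1+as_\tau z\le 1+(\xi_m-1)z+az\le\xi_m(1+az)$. The first then gives

$$
2I_\tau\ge\int_0^1\frac{as_\tau\,dz}{1+as_\tau z}\ge\frac{s_\tau}{\xi_m}\int_0^1\frac{a\,dz}{1+az}=\frac{2s_\tau}{C_2\xi_m}.\tag{5}
$$

**Summation.** By the chain rule, $\sum_{\tau\le t}I_\tau$ is the information gain of all $tm$ queries of $S$, so it is at most $\Psi_{tm}$. Sum (4), and use $\sigma^2_{D_{\tau,i}}\le\sigma^2_{\bar D_\tau}$ and (5):

$$
\sum_{\tau=1}^t\sum_{i\in S}r_{\tau,i}\le\frac{tm\beta}{2\lambda}+\frac\lambda2\,\mathbb E\sum_{\tau=1}^ts_\tau\le\frac{tm\beta}{2\lambda}+\frac\lambda2C_2\xi_m\Psi_{tm}.
$$

Taking the infimum over $\lambda$ yields

$$
\frac1{tm}\sum_{\tau=1}^t\sum_{i\in S}r_{\tau,i}\le\sqrt{\frac{C_2\xi_m\beta\Psi_{tm}}{tm}}.\tag{6}
$$

Now average (6) over $S=V_1,\dots,V_n$ with weights $|V_\ell|/M$. ∎

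Inequality (4) replaces the three sums of [6], or the second-moment lemma of [3]. It is linear in the variance, so it can be summed as it stands. Inequality (5) replaces both the variance-ratio lemma and the sequential variance-sum lemma. The other bounds of [6] follow with the same improvements.

**Corollary 3.2.** *Under the same hypotheses, let $\theta$ and $\omega$ be the clique cover number and the clique number of $G$. Then for every $1\le m\le\omega$,*

$$
R_{AB}(t)\le\sqrt{\frac{\theta\,C_2\xi_\omega\beta\Psi_{t\omega}}{Mt}},\qquad R_{SB}(t)\le\sqrt{\frac{C_2\xi_m\beta\Psi_{tm}}{tm}}.
$$

*Proof.* Take a partition into $\theta$ cliques. The constant $\xi_\omega$ satisfies (3) for each of them, $\Psi$ is nondecreasing, and $\sum_\ell\sqrt{|V_\ell|}\le\sqrt{\theta M}$. This gives the first bound. The second follows from (6), because a minimum is at most an average. ∎

## IV. The Posterior Premise

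### A. Counterexample

The formulas (1) ignore any information about $f$ carried by the query locations. A neighbor, however, may choose its locations using data that the agent never sees. Geostatisticians call this preferential sampling [13]. It can invalidate both (P) and the regret bound.

For a large integer $r$, set

$$
\sigma=\sigma_\epsilon=e^{-r^3},\quad\delta=\sigma r^{-3},\quad L=\lceil e^{r^8}\rceil,\quad t=r^9,\quad H=\lceil\sigma^{-8}\rceil,\quad M=Lt.
$$

The graph has $H$ *hubs*, which are adjacent to all other agents, and $M-H$ *outer agents*, which are adjacent only to the hubs. Let $\mathcal X=\{-1,0,1,\dots,L\}$, and call $1,\dots,L$ the *ordinary* points. Take independent variables $v\sim\mathcal N(0,\frac12)$ and $g,h_1,\dots,h_L\sim\mathcal N(0,1)$, put $w=-v+\sigma^3g$, and define

$$
f(x)=v+\delta h_x\quad(1\le x\le L),\qquad f(-1)=w,\qquad f(0)=\frac{v+w}{\sigma}=\sigma^2g.
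$$

This is a nondegenerate centered GP with $k\le1$.

**Proposition 4.1.** *Run Algorithm 1 on this instance. As $r\to\infty$, the bound of* [6, Theorem 3.1] *for the partition into singletons, with $\xi_1=1$, tends to $0$. However, $\liminf R_{AB}(t)>0.07$.*

The proof is in the Appendix. The hubs learn which $h_x$ are large and query those points. An outer agent mistakes this selection for evidence that $v$ is larger than it is. The error is multiplied by $1/\sigma$ at the point $0$, which the agent then keeps querying.

### B. Discussion

Thus (P) must be read as a hypothesis of the theorem in [6]. It does not follow from Algorithm 1 on an arbitrary graph. By Lemma A.1, it holds whenever each agent also holds the data from which the queries it has seen were computed. This covers three cases:

- Algorithm 1, when every component of $G$ is complete;
- any graph, if agents discard messages from outside their own clique $V_\ell$;
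- any graph, if in each round agents forward all the data they hold.

Apart from (P), our proof uses only the inclusion $\bar D_\tau\subseteq D_{\tau,i}$ about the data sets. The bound of Theorem 3.1 therefore holds in all three cases with no assumption on the posterior.

## V. Conclusion

In the model of [6], the clique-cover regret bound follows from one exponential moment and one determinant inequality. The posterior premise of that model cannot be deleted, but a small change to the message rule secures it on every graph. We have not determined whether the same bound holds for agents that keep the original message rule and sample from their true, possibly non-Gaussian, posteriors.

## Appendix: Additional Analysis

This appendix supports Section IV only. The first lemma is the standard argument that an adaptive design can be ignored in a Bayesian update.

**Lemma A.1.** *Suppose that the data sets are indexed by nonrandom sets of (round, agent) pairs. If $D_{s,j}\subseteq D_{\tau,i}$ for every index $(s,j)$ of $D_{\tau,i}$, then* (P) *holds for $(\tau,i)$.*

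*Proof.* Given $f$, the density of $D_{\tau,i}$ is

$$
\prod_{(s,j)}p_{s,j}(x_{s,j}\mid D_{s,j})\,\varphi\big(y_{s,j}-f(x_{s,j})\big),
$$

where $p_{s,j}$ is the sampling rule and $\varphi$ is the noise density. The factors $p_{s,j}$ are functions of $D_{\tau,i}$ alone, so they cancel in Bayes' formula. What remains is the posterior for fixed locations, namely (1). ∎

From now on we consider the instance of Section IV, and all limits are as $r\to\infty$.

**Lemma A.2.** *With probability $1-o(1)$, the following hold.*

*(a) No hub queries $0$ in rounds $1,\dots,t$, and at least $H/3$ hubs query $-1$ in round $1$.*

*(b) If $v>1$, every hub query $x$ in rounds $2,\dots,t$ is ordinary and has $f(x)\ge v+r\sigma$.*

*(c) No two hubs query the same ordinary point in round $2$.*

*Proof.* The hubs see all past data. By Lemma A.1, $f$ and the hubs' draws in a round are independent and identically distributed given those data. In particular, each hub draw has the prior law. The map $(v,g,h)\mapsto f$ is a linear bijection, so each draw has its own coordinates $(\hat v,\hat g,\hat h)$.

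(a) Put $u=\sqrt{2\log L}-1=\sqrt2r^4-O(1)$. The standard lower bound on the Gaussian tail gives, for large $r$,

$$
\mathbb P\big(\max_xh_x<u\big)\le e^{-L\,\mathbb P(h_1\ge u)}\le\exp(-e^{r^4}).
$$

If $\max_xh_x\ge u$ and $x^*=0$, then

$$
2\sigma^2g\ge f(-1)+\max_{x\ge1}f(x)\ge\sigma^3g+\delta u.
$$

This forces $g\ge1/\sigma$, which has probability at most $\exp(-\sigma^{-2}/2)$. There are only $Ht=e^{O(r^3)}$ hub draws. So with probability $1-o(1)$, no hub queries $0$, and the largest $h$-coordinate is at least $u$ for $f$ and for every hub draw. We use this event in (b) and (c).

The first-round queries are independent copies of $x^*$. Since $\delta\max_x|h_x|\to0$ in probability, each equals $-1$ with probability $\frac12+o(1)$. The law of large numbers completes (a).

(b) By symmetry, a first-round query equals a given ordinary point with probability $(1+o(1))/(2L)$. Let $\mathcal E$ be the event that in round $1$ each ordinary point is queried between $t/4$ and $t$ times, and $-1$ is queried at least $t/4$ times. Chernoff's bound gives $\mathbb P(\mathcal E^c)\le(L+1)e^{-\Omega(t)}=o(1)$.

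On $\mathcal E$, take a hub $j$, a round $s\ge2$ and a point $x\ne0$. Given the past data, $\hat f_{s,j}(x)-f(x)$ is centered normal with variance at most $8\sigma^2/t$. All these differences are therefore at most $\sigma$ in absolute value, except with probability $2(L+1)Hte^{-t/16}=o(1)$. It follows that

$$
f(x_{s,j})\ge v+\delta u-2\sigma\ge v+r\sigma.
$$

If $v>1$, this excludes $x_{s,j}=-1$, since $\sigma^3g<1$ with probability $1-o(1)$.

(c) Condition on first-round locations that satisfy $\mathcal E$. They are independent of $f$ and of the noise. The coordinates $\hat h_x,\hat h'_x$ of two second-round hub draws are then jointly normal, each is standard, and

$$
\operatorname{Var}(\hat h_x-\hat h'_x)=2\operatorname{Var}(h_x\mid\text{data})\ge2\operatorname{Var}(h_x\mid\text{data},v)\ge\frac2{1+t\delta^2/\sigma^2}\ge r^{-3}.
$$

Their average thus has variance at most $1-r^{-3}/4$. If both hubs query $x$, this average is at least $u$. The probability that this occurs for some pair of hubs and some $x$ is at most

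$$
H^2L\exp\!\big(-\tfrac12u^2(1+\tfrac14r^{-3})\big)=\exp\!\big(-\tfrac14r^5+O(r^4)\big)=o(1).\qquad∎
$$

*Proof of Proposition 4.1.* We evaluate the claimed bound, show that an outer agent's data are biased, and deduce that it queries $0$.

**The claimed bound.** The kernel matrix of any $t$ points is a sum of two positive semidefinite matrices. The one coming from $(v,g)$ has rank at most $2$ and trace at most $t$. The one coming from $h$ has trace at most $t\delta^2$. By concavity of $\log\det$,

$$
2\Psi_t\le2\log(1+t\sigma^{-2})+t\delta^2/\sigma^2=O(r^3).
$$

Also $C_2\le r^{-3}$ and $\beta_t=O(r^8)$. The bound is therefore $C_1/t+\sqrt{C_2\beta_t\Psi_t/t}=O(r^{-1/2})$.

**The bias.** Fix an outer agent $i$ and a round $3\le\tau\le t$, and work on the event $1<v<2$. We discard events whose probability is $o(1)$ uniformly in $i$ and $\tau$. We may thus assume the conclusions of Lemma A.2 and that $|g|\le r$. By a Gaussian union bound, we may also assume that all observed values in $D_{\tau,i}$ lie in $[-3,3]$.

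Let $n_x$ be the number of observations at $x$ in $D_{\tau,i}$, and let $\bar y_x$ be their mean, or $0$ if there are none. Define

$$
a_x=\frac{n_x}{1+n_xr^{-6}},\qquad W=\sum_{x=1}^La_x,\qquad\bar v=\frac1W\sum_{x=1}^La_x\bar y_x,\qquad\bar w=\bar y_{-1}.
$$

Lemma A.2 gives $W\ge H/(1+r^{-6})$, $n_{-1}\ge H/3$ and $n_0\le t$.

Call an observation in $D_{\tau,i}$ *selected* if a hub made it after round $1$. The number $\bar v$ is a weighted average of the observations at ordinary points, and each weight is at most $1/W$. At most $2H/3+t$ of these observations are unselected, so the selected ones have total weight at least $1/4$. By (b), a selected observation $y$ with noise $\epsilon$ satisfies

$$
y-v\ge r\sigma/2-(|\epsilon|-r\sigma/2)_+.
$$

All observations at $-1$ are unselected. With the convention $h_{-1}=h_0=0$, we obtain

$$
\bar v+\bar w\ge v+w+\frac{r\sigma}8-\frac{3Q}H,\qquad Q=\sum_{\text{selected}}\Big(|\epsilon|-\frac{r\sigma}2\Big)_++\sum_{\text{unselected}}\big(|\epsilon|+\delta|h_x|\big).
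$$

The unselected observations are the agent's own and the hubs' first-round ones, and the locations of the latter are independent of $h$. So, without any conditioning,

$$
\mathbb EQ\le Ht\sigma e^{-r^2/8}+H(\sigma+\delta)+t\big(\sigma+\delta\,\mathbb E\max_x|h_x|\big)=O(H\sigma).
$$

By Markov's inequality, we may assume that $Q\le\sqrt r\,H\sigma$. Since $v+w=\sigma^3g$, for large $r$ we have

$$
\bar v+\bar w\ge r\sigma/9.\tag{7}
$$

**The query.** The formulas (1) treat the locations as fixed. For an observed ordinary point, they treat $\bar y_x$ as a measurement of $v$ with variance $\delta^2+\sigma^2/n_x=\sigma^2/a_x$. Given $D_{\tau,i}$, the coordinates $z=(\hat v,\hat w)$ of the agent's draw $\hat f$ therefore have density proportional to

$$
\exp\!\big(-\tfrac12(z-\bar z)^\top\Lambda(z-\bar z)-\tfrac12q(z)\big),
$$

where $\bar z=(\bar v,\bar w)$, $\Lambda=\sigma^{-2}\operatorname{diag}(W,n_{-1})\succeq\frac13\sigma^{-10}\mathbf I$, and

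$$
q(z)=2z_1^2+\sigma^{-6}(z_1+z_2)^2+n_0\sigma^{-4}(z_1+z_2-\sigma\bar y_0)^2.
$$

The quadratic $q$ is convex, and $\|\nabla q(\bar z)\|=O(\sigma^{-6})$. So $z$ has covariance $\Sigma\preceq3\sigma^{10}\mathbf I$ and mean $\bar z-\frac12\Sigma\nabla q(\bar z)=\bar z+O(\sigma^4)$. With probability $1-o(1)$ we thus have $\|z-\bar z\|\le\sigma$, and then (7) gives

$$
\hat f(0)=\frac{\hat v+\hat w}\sigma\ge\frac r9-2,\qquad\hat f(-1)=\hat w\le4.
$$

Given $z$, each ordinary value $\hat f(x)$ is normal with standard deviation at most $\delta$. Its mean is a convex combination of $\hat v$ and $\bar y_x$, and so is at most $4$. All ordinary values are therefore at most $5$, except with probability $Le^{-1/(2\delta^2)}=o(1)$.

For large $r$ the agent hence queries $0$, and by (b) it loses at least $v+r\sigma-\sigma^2g>1$. Regret is nonnegative on the discarded events, and the pairs $(\tau,i)$ considered make up a fraction $1-o(1)$ of all pairs. Therefore

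$$
\liminf_{r\to\infty}R_{AB}(t)\ge\mathbb P(1<v<2)>0.07.\qquad∎
$$
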